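# Exact Unitarity Can Cost Exponentially Many Pauli Terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learners for nearly Pauli sparse unitaries first produce a sum of $s$ Pauli operators that is only close to unitary, and must then round it to a physical operation. We ask how many Pauli terms the rounded unitary needs when clean ancillas are allowed. Linear combination of unitaries gives $2^{\tilde O(\sqrt s)}$. If the sum is $\epsilon$-close to a unitary in operator norm, we show that the worst-case answer is $2^{\tilde\Theta((\epsilon s)^{1/3})}$. This holds for $1/s\le\epsilon\le1/169$ and every diamond error between $13\epsilon$ and $\sqrt\epsilon$.

The lower bound also applies to the Pauli $\ell_1$-norm and to average-case error. In particular, for large $n$, some $n$-qubit unitary is within $0.01$ in operator norm of a sum of $n^3$ Pauli terms, yet almost maximally far from every unitary of Pauli $\ell_1$-norm at most $2^{cn/\log n}$.

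If closeness is known only in Pauli $\ell_2$-norm, the exponent of $s$ at small constant error is $1/2$ instead of $1/3$. For the nearly sparse unitaries of Honjani and Heidari, where closeness is in Pauli $\ell_1$-norm, we lower the upper-bound exponent from $1/2$ to $1/6$. We prove no lower bound for that class.

## 1 Introduction

Short Pauli expansions are a standard way to describe quantum processes. They are also the natural output of a learner that estimates the large Pauli coefficients of an unknown unitary and discards the rest. Such an output is rarely unitary.

Honjani and Heidari [HH26] meet this difficulty for two classes. The first consists of the *nearly $(s,\epsilon)$-sparse* unitaries, whose Pauli coefficients outside some set of size $s$ have $\ell_1$-mass at most $\epsilon$. Their learner finds an $s$-sparse operator $A$ and turns it into a unitary with ancillas by linear combination of unitaries (LCU). This step uses only that $A$ is close to a unitary in operator norm. It takes $O(\sqrt s)$ rounds, so the resulting channel involves at most $s^{O(\sqrt s)}$ Pauli strings.

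The second class consists of unitaries with bounded Pauli $\ell_1$-norm. Here the learner finds a sparse operator close to the target in Pauli $\ell_2$-norm, and leaves it unrounded.

This leads to the question: *if an $s$-sparse operator is close to a unitary, how sparse can a nearby exact unitary be?*

The answer shows how far the rounding step can be improved. It also shows whether the two classes of [HH26] capture, even approximately, all unitaries that have good sparse approximations. It is not enough to show that the polar factor of $A$ is dense. A lower bound must exclude every nearby unitary, including those that use ancillas.

### 1.1 Summary of the main results

Distances between channels range from $0$ to $2$. The notation $\tilde O,\tilde\Theta$ hides powers of $\log s$ and $\log(1/\epsilon)$. All upper bounds use clean ancillas, and all lower bounds hold with or without them.

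First, we determine the cost of rounding under the operator-norm promise (Theorems 1 and 2, Corollary 2).

**Result 1.** *Let $1/s\le\epsilon\le1/169$ and $13\epsilon\le\delta\le\sqrt\epsilon$. Suppose a unitary is $\epsilon$-close in operator norm to an $s$-sparse operator. To implement it with diamond error $\delta$, a unitary with $2^{\tilde\Theta((\epsilon s)^{1/3})}$ Pauli terms is sufficient and, in the worst case, necessary.*

The exponent comes from a trade-off. Using products of $k$ terms of $A$, we write a sum of squares certifying $\|A\|_{op}\le R$ with $R\approx\sqrt{\epsilon s/k}$. From it we build an exact unitary out of products of about $k+R$ terms. The best choice is $k\approx(\epsilon s)^{1/3}$. The lower bound shows that Pauli strings unrelated to those of $A$ do not improve this exponent.

Second, the obstruction survives large errors, the uniformly restricted diamond distance of [HH26], and the replacement of sparsity by $\ell_1$-norm (Corollary 3).

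**Result 2.** *There is $c>0$ such that, for all large $n$, some $n$-qubit unitary is within $0.01$ in operator norm of an $n^3$-sparse operator, but has uniformly restricted diamond distance above $1.9$ from every unitary of Pauli $\ell_1$-norm at most $2^{cn/\log n}$.*

For comparison, every $n$-qubit unitary has Pauli $\ell_1$-norm at most $2^n$. This example lies far outside both classes of [HH26]. It limits extensions of their theorems and does not contradict them.

Third, the exponent depends on the norm in the promise (Corollaries 1 and 2).

**Result 3.** *Fix $\epsilon\le0.01$ and allow output error $13\epsilon$. Under a Pauli $\ell_2$ promise, with error in the uniformly restricted diamond distance, the worst-case number of terms is $2^{\tilde\Theta(\sqrt s)}$. For a nearly $(s,\epsilon)$-sparse unitary, $2^{\tilde O(s^{1/6})}$ terms suffice in diamond distance.*

| Norm of the promise | Earlier upper bound | Upper bound here | Lower bound here |
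|---|---|---|---|
| Pauli $\ell_2$ | $\sqrt s\log s$ | $\sqrt s\log s$ | $\sqrt s$ |
| operator | $\sqrt s\log s$ | $s^{1/3}\log s$ | $(s/\log s)^{1/3}$ |
| Pauli $\ell_1$ | $\sqrt s\log s$ | $s^{1/6}\log s$ | none |

*Table 1: Order of the logarithm of the number of Pauli terms, at small constant error. The earlier bound follows from LCU and singular value transformation.*

Our upper bounds count terms. They do not claim faster circuits.

**Organization.** Section 2 reviews related work, and Section 3 gives definitions and the cited tools. Section 4 proves the upper bounds and Section 5 the lower bounds. Section 6 draws consequences for learning, and Section 7 lists open questions.

## 2 Related Work

The closest work is [HH26], whose Section 5.1 rounds with the LCU method [CW12, Kot14]. Singular value transformation [GSLW19] implements the polar factor of $A$ to error $\epsilon$ in $O(\|A\|_{1,P}\log(1/\epsilon))$ rounds; see also [QR22]. This gives the earlier bound in Table 1. We know of no better general upper bound and of no previous superpolynomial lower bound.

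Grewal and Liang [GL25] learn exactly $s$-sparse unitaries with $O(s^2/\epsilon^2)$ queries, and Sen [Sen26] improves the running time. Grewal and Liang ask whether their hypothesis can be rounded efficiently while preserving sparsity. They are promised that a sparse unitary is nearby, so their question is computational, and we do not settle it. Our lower bound shows that a solution must use that promise, because near-unitarity alone is insufficient. Dutt et al. [DJJMP26] similarly ask for a unitary output when learning unitaries of bounded Clifford extent.

Gaps between bounded polynomials and quantum algorithms are known in query complexity [ABP19]. Exponential gaps between quantum communication and the logarithm of approximate rank are known as well [ABT19, SdW19]. These results bound the cost of algorithms or protocols, whereas our unitaries are constrained only through their Pauli expansions.

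Our proofs borrow several ideas. The equivalence-class argument in Lemma 4 comes from sum-of-squares lower bounds for parity constraints [Gri01, Sch08]. We combine it with a random restriction in the spirit of [KP97] and with sampling of Fourier coefficients [BS92]. Sokolov [Sok20] proves size lower bounds for sum-of-squares refutations over $\pm1$ variables. For linearly independent characters, logarithmic bounds like Lemma 4 follow from classical Riesz-product arguments; compare [Mél82].

The encoding of vectors by anticommuting operators is Tsirelson's [Tsi87]. The bound on a norm through the dimension of a space of powers, used in Lemma 3(b), follows Barvinok [Bar02].

## 3 Preliminaries

**Notation.** We write $N=2^n$, $[d]=\{1,\dots,d\}$, and $\tau$ for the normalized trace. Logarithms are base $2$. Throughout, $s\ge2$ and $0<\epsilon\le1/4$.

### 3.1 Pauli decomposition and distances

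Label the Pauli strings by $u\in\mathbb F_2^{2n}$, so that $\sigma^u\sigma^v$ is a phase times $\sigma^{u+v}$. An operator $A=\sum_u\alpha_u\sigma^u$ is *$s$-sparse* if at most $s$ coefficients are nonzero. Put
$$\|A\|_{1,P}=\sum_u|\alpha_u|,\qquad \|A\|_{2,P}=\Big(\sum_u|\alpha_u|^2\Big)^{1/2}=\tau(A^\dagger A)^{1/2}.$$
The first norm is submultiplicative, and $\|A\|_{2,P}\le\|A\|_{op}\le\|A\|_{1,P}$. If $A$ is $s$-sparse, then
$$\|A\|_{1,P}\le\sqrt s\,\|A\|_{2,P}.\tag{1}$$

Let $|A\rangle=(A\otimes I)|\mathrm{EPR}\rangle^{\otimes n}$, so that $\langle A|B\rangle=\tau(A^\dagger B)$. A channel $\mathcal E$ with Kraus operators $K_i$ has Choi state $J(\mathcal E)=\sum_i|K_i\rangle\langle K_i|$. Channels are always exactly trace preserving. We write $\mathcal U$ for conjugation by $U$, $d_\diamond$ for the diamond distance, and
$$d_J(\mathcal E,\mathcal F)=\|J(\mathcal E)-J(\mathcal F)\|_1\le d_\diamond(\mathcal E,\mathcal F)\le2 .$$
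The distance $d_J$ is the uniformly restricted diamond distance of [HH26, Section 6.3].

### 3.2 Rounding formulation

A unitary $W$ on $n'+n$ qubits *implements* the following $n$-qubit channel: prepare the $n'$ ancillas in $|0\rangle$, apply $W$, and discard the ancillas. The case $n'=0$ is allowed.

**Definition 1 (Rounding cost).** Let $\|\cdot\|_\star$ be one of the three norms above. Then $M_\star(s,\epsilon,\delta)$ is the least $M$ with the following property. For every $n$, every $s$-sparse $A$ and every unitary $U$ with $\|A-U\|_\star\le\epsilon$, some $M$-sparse unitary implements a channel $\mathcal E$ with $d_J(\mathcal E,\mathcal U)\le\delta$.

**Definition 2 (Weight).** The *weight* of a channel is $\Lambda(\mathcal E)=\inf\sum_i\|K_i\|_{1,P}^2$, over its finite Kraus representations.

The weight is convex. Lower bounds on it therefore also cover random mixtures of sparse unitaries.

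**Lemma 1.**

*(a) If $W$ implements $\mathcal E$, then $\Lambda(\mathcal E)\le\|W\|_{1,P}^2$. This is at most $M$ if $W$ is $M$-sparse.*

*(b) If the Kraus operators of $\mathcal E$ are all supported on a common set of $D$ Pauli strings, then a $16D^4$-sparse unitary implements $\mathcal E$.*

*Proof.* (a) Take $K_i=(\langle i|\otimes I)W(|0\rangle\otimes I)$. A Pauli string on the ancillas maps $|0\rangle$ to a single basis vector, up to phase. Hence $\sum_i\|K_i\|_{1,P}\le\|W\|_{1,P}$. The second claim follows from (1).

(b) The Kraus operators span a space of dimension at most $D$, so we may choose a representation $K_1,\dots,K_D$ within that space. Choose $n'$ with $D<2^{n'}\le2D$, and let $Y=\sum_{i=1}^D|i\rangle\langle0|\otimes K_i$. Then $Y^\dagger Y=|0\rangle\langle0|\otimes I$ and $Y^2=0$. So $Y^\dagger Y$ and $YY^\dagger$ are mutually orthogonal projectors, and
$$W=Y+Y^\dagger+I-Y^\dagger Y-YY^\dagger$$
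is a Hermitian unitary that implements $\mathcal E$. It involves at most $4^{n'}\le4D^2$ strings on the ancillas and at most $(D+1)^2\le4D^2$ strings on the system. ∎

### 3.3 Cited tools

**Fact 1** ([GSLW19, Lemma 25], rescaled). For $R\ge1$ and $0<\eta<1/2$, there is an odd real polynomial $p$ of degree $O(R\log(1/\eta))$ with $|p|\le1$ on $[-R,R]$ and $p\ge1-\eta$ on $[1/2,R]$.

**Fact 2** (Markov–Lukács [Sze75, Theorem 1.21.1]). A real polynomial of degree $2l+1$ that is nonnegative on $[0,R^2]$ equals $y\,g_1(y)^2+(R^2-y)\,g_2(y)^2$ for real polynomials $g_1,g_2$ of degree at most $l$.

**Fact 3** ([FH55]). Let $A=U_A|A|$ with $U_A$ unitary. Then $\|A-U_A\|\le\|A-U\|$ for every unitary $U$ and every unitarily invariant norm.

**Fact 4** (Bernstein's inequality). A real polynomial $p$ of degree at most $b$ with $|p|\le1$ on $[-1,1]$ satisfies $|p'(0)|\le b$.

**Fact 5** ([Ach03]). Let $H_1,\dots,H_r$ be independent, each a sum of $w$ independent uniform signs divided by $\sqrt w$. For $0<\eta\le1$,
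$$\Pr\Big[\Big|\frac1r\sum_jH_j^2-1\Big|>\eta\Big]\le2e^{-\frac r2(\eta^2/2-\eta^3/3)}\le2e^{-r\eta^2/12}.$$

## 4 Rounding Sparse Operators

Fix an $s$-sparse operator $A$ with Pauli support $S$. Let $|u|$ be the least number of elements of $S$ that sum to $u$, or $\infty$ if there is no such sum. Let $V_k$ be the span of the $\sigma^u$ with $|u|\le k$. These spaces are closed under adjoints, satisfy $V_kV_l\subseteq V_{k+l}$, and for $k\ge1$ obey
$$\dim V_k\le\binom{s+k}{k}\le\min\big\{(s+1)^k,\ (e(1+s/k))^k\big\}.\tag{2}$$

Write $X\preceq_kY$ if $Y-X=\sum_iQ_i^\dagger Q_i$ for finitely many $Q_i\in V_k$. Since $I\pm\sigma^u=\frac12(I\pm\sigma^u)^2$, we have
$$X\preceq_k\|X\|_{1,P}\,I\qquad\text{for every Hermitian }X\in V_k.\tag{3}$$

### 4.1 From norm certificates to unitaries

We call the relation $A^\dagger A\preceq_kR^2I$ a *certificate*. The next lemma shows that its two parameters contribute additively to the cost.

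**Lemma 2.** *Suppose $A^\dagger A\preceq_kR^2I$ with $R\ge1$. Then there is a channel $\mathcal E$ with Kraus operators in $V_{k+d}$, where $d=O(R\log(1/\epsilon))$, such that for every unitary $U$:*

- *if $\|A-U\|_{op}\le\epsilon$, then $d_\diamond(\mathcal E,\mathcal U)\le13\epsilon$;*
- *if $\|A-U\|_{2,P}\le\epsilon$, then $d_J(\mathcal E,\mathcal U)\le13\epsilon$.*

*Proof.* Write $R^2I-A^\dagger A=\sum_{i\ge1}Q_i^\dagger Q_i$ with $Q_i\in V_k$. In particular $\|A\|_{op}\le R$.

Take $p$ from Fact 1 with $\eta=\epsilon^2/2$. Let $d$ be its degree, and write $p(x)=x\,g_0(x^2)$. The polynomial $1-y\,g_0(y)^2$ has odd degree $d$ and is nonnegative on $[0,R^2]$. By Fact 2,
$$1=y\,g_0(y)^2+y\,g_1(y)^2+(R^2-y)\,g_2(y)^2,\qquad\deg g_j\le(d-1)/2 .$$
Define
$$K_0=A\,g_0(A^\dagger A),\qquad K_1=A\,g_1(A^\dagger A),\qquad K_{1+i}=Q_i\,g_2(A^\dagger A).$$
These operators lie in $V_{k+d}$. Substituting $y=A^\dagger A$ gives $\sum_iK_i^\dagger K_i=I$ exactly.

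To bound the error, let $A=U_A|A|$ with $U_A$ unitary, so that $K_0=U_A\,p(|A|)$. Let $\mathsf V=\sum_i|i\rangle\otimes K_i$ and $X=\mathsf V-|0\rangle\otimes U_A$. Then
$$X^\dagger X=2I-2p(|A|).$$
For $x\in[0,R]$ we have $2-2p(x)\le\epsilon^2+16(1-x)^2$. The first term covers $x\ge1/2$ and the second covers $x<1/2$.

Let $\|\cdot\|_\star$ be either of the two norms in the statement, with $\|X\|_{2,P}=\tau(X^\dagger X)^{1/2}$ for rectangular $X$. By Fact 3,
$$\||A|-I\|_\star=\|A-U_A\|_\star\le\epsilon .$$
Thus $\|X\|_\star\le\sqrt{17}\,\epsilon$ and $\|U_A-U\|_\star\le2\epsilon$, which gives
$$\|\mathsf V-|0\rangle\otimes U\|_\star\le(\sqrt{17}+2)\epsilon\le6.5\,\epsilon .$$
Unit vectors at distance $\gamma$ define states at trace-norm distance at most $2\gamma$. Apply this to all purified inputs in the first case and to the maximally entangled input in the second, and then discard the ancilla. ∎

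### 4.2 Finding certificates

**Lemma 3.** *Let $a=\|A\|_{1,P}$ and let $U$ be unitary.*

*(a) We always have $A^\dagger A\preceq_2a^2I$.*

*(b) If $\|A-U\|_{op}\le\epsilon$, then $A^\dagger A\preceq_k\big(1+9\epsilon(1+s/k)\big)I$ for every positive multiple $k$ of $4$.*

*(c) If $\|A-U\|_{1,P}\le\epsilon$, then $A^\dagger A\preceq_{2k+2}(4+4a\epsilon/k)I$ for every integer $k\ge1$.*

*Proof.* (a) Apply (3) and submultiplicativity.

(b) The Hermitian operator $E=A^\dagger A-I$ lies in $V_2$ and has $\|E\|_{op}\le3\epsilon$. Put $j=k/2$, which is even, and $\mu=9\epsilon(1+s/k)$. Since $E^j\in V_k$, inequalities (1) and (2) give
$$\|E^j\|_{1,P}\le\sqrt{\dim V_k}\,\|E\|_{op}^j\le\big(3e\epsilon(1+s/k)\big)^j\le\mu^j .$$
Hence $E^j\preceq_k\mu^jI$ by (3).

The polynomial $y^j-j\mu^{j-1}y+(j-1)\mu^j$ is nonnegative on $\mathbb R$ by convexity. It is therefore a sum of squares of real polynomials of degree at most $j/2$. Substituting $E$,
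$$j\mu^{j-1}E\ \preceq_k\ E^j+(j-1)\mu^jI\ \preceq_k\ j\mu^jI .$$
So $E\preceq_k\mu I$.

(c) Let $B=U-A$. We cut $B$ off gradually. Define
$$\omega(u)=\min\{1,\max\{0,(k+2-|u|)/k\}\},$$
and let $\Omega$ be the linear map $\sigma^u\mapsto\omega(u)\sigma^u$. It fixes $V_2$, has range in $V_{k+1}$, commutes with adjoints, and does not increase $\|\cdot\|_{1,P}$.

For $v\in S$ and every $u$ we have $|\omega(u+v)-\omega(u)|\le1/k$. Expanding in the Pauli basis gives
$$\|A^\dagger\Omega(B)-\Omega(A^\dagger B)\|_{1,P}\le a\epsilon/k .$$
Put $B'=\Omega(B)$ and $U'=A+B'$. Compare $U'^\dagger U'$ term by term with
$$I=\Omega(U^\dagger U)=A^\dagger A+\Omega(A^\dagger B)+\Omega(B^\dagger A)+\Omega(B^\dagger B).$$
This yields $\|U'^\dagger U'-I\|_{1,P}\le2a\epsilon/k+2\epsilon^2$.

Since $A=U'-B'$, the parallelogram identity gives
$$A^\dagger A+(U'+B')^\dagger(U'+B')=2U'^\dagger U'+2B'^\dagger B'.$$
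The right side lies in $V_{2k+2}$ and has Pauli $\ell_1$-norm at most $2+4a\epsilon/k+6\epsilon^2$. Now apply (3). ∎

**Theorem 1.** *Let $A$ be $s$-sparse and $U$ unitary, with $\|A-U\|_\star\le\epsilon$. Some unitary with at most $2^{O(\rho\log s\log(1/\epsilon))}$ Pauli terms implements a channel within distance $13\epsilon$ of $\mathcal U$, where $\rho$ and the distance are as follows.*

| Norm $\star$ | $\rho$ | Distance |
|---|---|---|
| Pauli $\ell_2$ | $\sqrt s$ | $d_J$ |
| operator | $1+(\epsilon s)^{1/3}$ | $d_\diamond$ |
| Pauli $\ell_1$ | $1+(\epsilon\sqrt s)^{1/3}$ | $d_\diamond$ |

*Proof.* In all cases $a\le(1+\epsilon)\sqrt s$ by (1). For the three rows, use respectively Lemma 3(a), Lemma 3(b) with $k=4\lceil(\epsilon s)^{1/3}\rceil$, and Lemma 3(c) with $k=\lceil(\epsilon\sqrt s)^{1/3}\rceil$. Each gives a certificate in which both parameters are $O(\rho)$; increase $R$ to $1$ if necessary.

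Apply Lemma 2, noting that the $\ell_1$ promise implies the operator-norm promise. By (2), the Kraus operators are supported on a common set of $(s+1)^{O(\rho\log(1/\epsilon))}$ strings. Lemma 1(b) finishes the proof. ∎

**Corollary 1 (Nearly sparse unitaries).** *Every nearly $(s,\epsilon)$-sparse unitary is implemented to diamond error $13\epsilon$ by a unitary with ancillas that has $2^{\tilde O(1+\epsilon^{1/3}s^{1/6})}$ Pauli terms.*

*Proof.* Apply the last row of Theorem 1 to the truncation of the unitary to its $s$ largest coefficients. ∎

## 5 Lower Bounds

We first show that an exactly normalized family of functions of low weight cannot have much Fourier mass on characters with no short dependencies. We then place a nearly unitary operator on such characters.

### 5.1 A Fourier inequality from exact normalization

For $f:\mathbb F_2^q\to\mathbb C$, write $f(x)=\sum_u\hat f(u)(-1)^{u\cdot x}$ and $\|\hat f\|_1=\sum_u|\hat f(u)|$. Call $v_1,\dots,v_m\in\mathbb F_2^q$ *$g$-independent* if no nonempty set of at most $g$ of them sums to zero.

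**Lemma 4.** *Let $h\ge1$ be an integer and let $v_1,\dots,v_m$ be $12h$-independent. Let $(f_\ell)$ be a finite family of functions with*
$$\sum_\ell|f_\ell(x)|^2=1\ \text{ for all }x,\qquad\sum_\ell\|\hat f_\ell\|_1^2\le2^h .$$
*Then, for every $z\in\{\pm1\}^m$,*
$$\sum_\ell\Big|\sum_{e=1}^mz_e\hat f_\ell(v_e)\Big|^2\le(18h)^2 .$$

*Proof.* Put $b=3h$. For $T\subseteq[m]$, let $v_T=\sum_{e\in T}v_e$ and $z_T=\prod_{e\in T}z_e$. Distinct sets of size at most $2b$ have distinct sums. For $|t|\le1/2$ define
$$\phi_t(u)=\begin{cases}t^{|T|}z_T&\text{if }u=v_T\text{ with }|T|\le b,\\0&\text{otherwise,}\end{cases}\qquad L_t(f)=\sum_u\hat f(u)\phi_t(u).$$
Then $L_t(1)=1$, $L_t(\bar f)=\overline{L_t(f)}$, and $|L_t(f)|\le\|\hat f\|_1$. The functional $L_t$ need not be an expectation under any distribution. We claim that it is nevertheless almost positive:
$$L_t(|f|^2)\ge-2^{1-h}\|\hat f\|_1^2\qquad\text{for every }f.\tag{4}$$
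In proving (4) we may assume $t\ge0$, by replacing $z$ with $-z$, and $\|\hat f\|_1=1$.

*Step 1: a fixed list of frequencies.* Let $\nu=2^{h+1}$ and fix $u_1,\dots,u_\nu\in\mathbb F_2^q$, with repetitions allowed. Let $\mathcal R\subseteq[m]$ contain each index independently with probability $t$.

Write $i\sim j$ if $u_i+u_j=v_T$ for some $T\subseteq\mathcal R$ with $|T|\le b$. Set $\Phi_{ij}=z_T$ in that case and $\Phi_{ij}=0$ otherwise. Then $\mathbb E\,\Phi_{ij}=\phi_t(u_i+u_j)$.

Call $\mathcal R$ *bad* if some $u_i+u_j$ equals $v_T$ with $T\subseteq\mathcal R$ and $b<|T|\le2b$. Each pair determines at most one candidate $T$, so
$$\Pr[\mathcal R\text{ is bad}]\le\binom\nu2\,2^{-b-1}\le2^{-h}.$$

Suppose $\mathcal R$ is not bad. If $i\sim j$ through $T$ and $j\sim l$ through $T'$, then $u_i+u_l=v_{T\triangle T'}$. The set $T\triangle T'$ lies in $\mathcal R$ and has size at most $2b$, hence at most $b$. So $i\sim l$ and $\Phi_{il}=\Phi_{ij}\Phi_{jl}$.

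Thus $\sim$ is an equivalence relation. On a class with representative $i_0$ we have $\Phi_{ij}=\Phi_{ii_0}\Phi_{ji_0}$, so $\Phi$ is positive semidefinite. For bad $\mathcal R$ we still have $|\Phi_{ij}|\le1$. Averaging over $\mathcal R$ shows that, for all complex numbers $\theta_i$ of modulus one,
$$\frac1{\nu^2}\sum_{i,j}\bar\theta_i\theta_j\,\phi_t(u_i+u_j)\ge-2^{-h}.\tag{5}$$

*Step 2: sampling the frequencies.* Draw the $u_i$ independently with probabilities $|\hat f(u)|$, and let $\theta_i$ be the phase of $\hat f(u_i)$. The diagonal terms of (5) equal $1$, and each off-diagonal term has mean $L_t(|f|^2)$. Therefore
$$\frac1\nu+\Big(1-\frac1\nu\Big)L_t(|f|^2)\ge-2^{-h}.$$
Since $|L_t(|f|^2)|\le1$, we get $L_t(|f|^2)\ge-2^{-h}-2/\nu=-2^{1-h}$. This proves (4).

*Step 3: using the normalization.* Apply (4) to $f_\ell-L_t(f_\ell)$, whose Fourier $\ell_1$-norm is at most $2\|\hat f_\ell\|_1$. This gives
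$$|L_t(f_\ell)|^2\le L_t(|f_\ell|^2)+2^{3-h}\|\hat f_\ell\|_1^2 .$$
Because $\sum_\ell|f_\ell|^2$ is exactly the constant $1$, summing over $\ell$ yields $\sum_\ell|L_t(f_\ell)|^2\le9$.

So $F(t)=(L_t(f_\ell))_\ell$ is a vector-valued polynomial of degree at most $b$, with Euclidean norm at most $3$ on $[-1/2,1/2]$. Apply Fact 4 to $t\mapsto\frac13\operatorname{Re}\langle\xi,F(t/2)\rangle$ for each unit vector $\xi$. We obtain $\|F'(0)\|\le6b=18h$. Finally, $F'(0)_\ell=\sum_ez_e\hat f_\ell(v_e)$. ∎

### 5.2 The hard operators

Take a first register of $q$ qubits and a second register of at least $r$ qubits. On the second register, fix pairwise anticommuting Pauli strings
$$\Gamma_0=Z_1\cdots Z_r,\qquad\Gamma_j=Z_1\cdots Z_{j-1}X_j\quad(j\in[r]).$$
Given $m=rw$ vectors $v_{jl}\in\mathbb F_2^q$ and signs $c_{jl}$, indexed by $j\in[r]$ and $l\in[w]$, define
$$G=\frac1{\sqrt{rw}}\sum_{j,l}c_{jl}\,Z^{v_{jl}}\otimes\Gamma_j,\qquad H_j(x)=\frac1{\sqrt w}\sum_lc_{jl}(-1)^{v_{jl}\cdot x}.$$
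The operator $G$ is Hermitian. Anticommutation gives
$$G^2=\sum_x\Big(\frac1r\sum_jH_j(x)^2\Big)|x\rangle\langle x|\otimes I.\tag{6}$$

**Lemma 5.** *Suppose the $v_{jl}$ are $12h$-independent. Then $|G\rangle$ is a unit vector, and every channel with $\Lambda(\mathcal E)<2^h$ satisfies*
$$\langle G|J(\mathcal E)|G\rangle\le(18h)^2/w .$$

*Proof.* The vectors are distinct, so $\|G\|_{2,P}=1$. Choose Kraus operators with $\sum_i\|K_i\|_{1,P}^2\le2^h$, and expand
$$K_i=\sum_{u,Q}X^u\operatorname{diag}(f_{i,u,Q})\otimes Q .$$
Here $u\in\mathbb F_2^q$, and $Q$ ranges over the Pauli strings of the second register.

We check the hypotheses of Lemma 4 for the family indexed by $\ell=(i,u,Q)$. We have $\sum_{u,Q}\|\hat f_{i,u,Q}\|_1=\|K_i\|_{1,P}$, and so $\sum_\ell\|\hat f_\ell\|_1^2\le2^h$. The normalized trace of the $(x,x)$ block of $\sum_iK_i^\dagger K_i=I$ gives $\sum_\ell|f_\ell(x)|^2=1$.

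Put $y_{\ell,j}=\sum_lc_{jl}\hat f_\ell(v_{jl})$. Apply Lemma 4 with $z_{jl}=\xi_jc_{jl}$ and average over uniform $\xi\in\{\pm1\}^r$. The cross terms vanish, leaving
$$\sum_\ell\sum_j|y_{\ell,j}|^2\le(18h)^2 .$$
Now $\tau(GK_i)=(rw)^{-1/2}\sum_jy_{(i,0,\Gamma_j),j}$. By Cauchy–Schwarz,
$$\langle G|J(\mathcal E)|G\rangle=\sum_i|\tau(GK_i)|^2\le\frac1w\sum_{i,j}|y_{(i,0,\Gamma_j),j}|^2\le\frac{(18h)^2}w .\qquad∎$$

So $w\approx h^2$ makes $G$ almost uncorrelated with every low-weight channel. By (6), near-unitarity on average needs only constant $r$. Near-unitarity at every $x$ will follow from $r\approx q\approx h\log s$. These two choices produce the exponents $1/2$ and $1/3$.

**Theorem 2.** *There is an absolute constant $C\ge1$ with the following property. Let $\sqrt\epsilon\le\beta\le1$, let $h\ge1$ be an integer, and assume one of the following:*

*(a) $\|\cdot\|_\star=\|\cdot\|_{op}$ and $s\ge C\beta^2\epsilon^{-2}h^3\log s$;*

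*(b) $\|\cdot\|_\star=\|\cdot\|_{2,P}$ and $s\ge C\beta^2\epsilon^{-2}h^2$.*

*Then there are an $s$-sparse Hermitian $A$ and a Hermitian unitary $U$ with $\|A-U\|_\star\le\epsilon$ such that every channel with $\Lambda(\mathcal E)<2^h$ satisfies*
$$d_J(\mathcal E,\mathcal U)\ge1.96\,\beta-2\epsilon .$$
*In case (a), any number of qubits $n\ge C\beta^4\epsilon^{-2}h\log s$ suffices.*

*Proof.* Put $\eta=\epsilon/\beta^2\le1$ and $w=\lceil(900h/\beta)^2\rceil$. We first choose $G$ with $12h$-independent vectors, $m+1\le s$, and $\|G^2-I\|_\star\le\eta$.

*Case (a).* Let $q=12h\lceil\log s\rceil$ and $r=\lceil12(q+1)/\eta^2\rceil$. Then
$$m+1=O(\beta^2\epsilon^{-2}h^3\log s),\qquad q+r=O(\beta^4\epsilon^{-2}h\log s).$$
For large $C$, this gives $m+1\le s$ and the stated qubit count. Spare qubits go into the second register.

Choose the vectors one at a time, avoiding every sum of at most $12h-1$ earlier vectors, including the empty sum. At most $m^{12h-1}<2^q$ vectors are excluded at each step, so this is possible.

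Choose the signs $c_{jl}$ uniformly at random. For each fixed $x$, Fact 5 applies to $H_1(x),\dots,H_r(x)$. The probability that $|\frac1r\sum_jH_j(x)^2-1|>\eta$ for some $x$ is therefore at most $2^{q+1}e^{-(q+1)}<1$. By (6), some choice of signs has $\|G^2-I\|_{op}\le\eta$.

*Case (b).* Let $r=\lceil2/\eta^2\rceil$, so that $m+1=O(\beta^2\epsilon^{-2}h^2)$, which is at most $s$ for large $C$. Let $q=m$, let the vectors be the standard basis, and let all signs be $+1$. For uniform $x$, the variables $H_j(x)^2$ are independent, with mean $1$ and variance $2-2/w$. By (6), $\|G^2-I\|_{2,P}^2\le2/r\le\eta^2$.

*The unitary.* In both cases set
$$A=\sqrt{1-\beta^2}\;I\otimes\Gamma_0+\beta G,\qquad U=\operatorname{sgn}(A),$$
with $\operatorname{sgn}(0)=1$. The two summands of $A$ anticommute, so $A^2-I=\beta^2(G^2-I)$. Since $|\lambda-\operatorname{sgn}\lambda|\le|\lambda^2-1|$ for real $\lambda$, we get $\|A-U\|_\star\le\beta^2\eta=\epsilon$.

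*The distance.* We have
$$|\langle U|G\rangle|\ge\langle A|G\rangle-\|A-U\|_{2,P}\ge\beta-\epsilon .$$
On the other hand $J(\mathcal E)^2\le J(\mathcal E)$, so Lemma 5 gives
$$\|J(\mathcal E)|G\rangle\|\le18h/\sqrt w\le\beta/50 .$$
Hence $|U\rangle\langle U|-J(\mathcal E)$ has operator norm at least $0.98\beta-\epsilon$. It is Hermitian and traceless, so its trace norm is at least twice that. ∎

**Corollary 2 (Matching bounds).**

*(a) If $1/s\le\epsilon\le1/169$ and $13\epsilon\le\delta\le\sqrt\epsilon$, then*
$$\Omega\big((\epsilon s/\log s)^{1/3}\big)\le\log M_{op}(s,\epsilon,\delta)\le O\big((\epsilon s)^{1/3}\log s\,\log(1/\epsilon)\big).$$
*The same bounds hold with $d_\diamond$ in place of $d_J$ in Definition 1.*

*(b) For fixed $\epsilon\le0.01$ and $13\epsilon\le\delta\le1.9$, the bounds in the last two columns of Table 1 hold. In particular, $\log M_{op}=\tilde\Theta(s^{1/3})$ and $\log M_{2,P}=\tilde\Theta(\sqrt s)$.*

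*Proof.* The upper bounds are Theorem 1.

For the lower bound in (a), take $\beta=\sqrt\epsilon$ and $h=\lfloor(\epsilon s/(C\log s))^{1/3}\rfloor$. We have $1.96\sqrt\epsilon-2\epsilon>\delta$. If $h\ge1$, Theorem 2(a) and Lemma 1(a) give $M_{op}\ge2^h$. If $h=0$, it suffices that $M_{op}\ge2$, which holds because $(X+Z)/\sqrt2$ has distance at least $\sqrt2$ from every single Pauli conjugation.

For (b), use both cases of Theorem 2 with $\beta=1$. The resulting distance is at least $1.94$. ∎

## 6 Special Cases and Examples

### 6.1 A unitary far from both learnable classes

**Corollary 3.** *There is $c>0$ such that, for all large $n$, some $n$-qubit Hermitian unitary $U$ has both of the following properties.*

1. *It is within $0.01$ in operator norm of an $n^3$-sparse operator.*
2. *If a unitary $W$ with $\|W\|_{1,P}\le2^{cn/\log n}$ implements $\mathcal E$, then $d_J(\mathcal E,\mathcal U)\ge1.94$.*

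*Proof.* Apply Theorem 2(a) with $\epsilon=0.01$, $\beta=1$, $s=n^3$ and $h=\lfloor n/(3\cdot10^4\,C\log n)\rfloor$. Its conditions hold because $C\epsilon^{-2}h\log s\le n$ and $h\le n$. By Lemma 1(a), the conclusion covers every $W$ with $\|W\|_{1,P}<2^{h/2}$. ∎

A nearly $(s',\epsilon')$-sparse unitary has Pauli $\ell_1$-norm at most $\sqrt{s'}+\epsilon'$. So $U$ is also almost maximally far from all such unitaries with $s'\le2^{cn/\log n}$ and $\epsilon'\le1$. Measuring the tail in operator norm therefore defines a class that the $\ell_1$ definition cannot approximate without an exponential loss.

### 6.2 Learning implications

Let $\mathcal C_\star(s,\epsilon)$ be the class of unitaries within $\epsilon$ of an $s$-sparse operator in $\|\cdot\|_\star$. Then $\mathcal C_{1,P}\subseteq\mathcal C_{op}\subseteq\mathcal C_{2,P}$, and $\mathcal C_{1,P}$ is the nearly sparse class. The estimation step of [HH26] extends to the two larger classes, but its output cannot be made both physical and sparse.

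**Corollary 4.** *Fix $\epsilon\le0.01$.*

*(a) For $U\in\mathcal C_{2,P}(s,\epsilon)$, $\operatorname{poly}(s)$ queries suffice to find, with probability at least $2/3$, an $s$-sparse operator within $5\epsilon$ of $U$ in $\|\cdot\|_{2,P}$, up to a global phase.*

*(b) Consider a learner for $\mathcal C_{op}(s,\epsilon)$, on all numbers of qubits, that outputs a channel within distance $1.9$ in $d_J$. However many queries it makes, for large $s$ there is a target on which every successful output has weight $2^{\Omega((s/\log s)^{1/3})}$. For $\mathcal C_{2,P}(s,\epsilon)$ the bound is $2^{\Omega(\sqrt s)}$.*

*Proof.* (a) Let $\theta=\epsilon/\sqrt s$. The estimator of [HH26, Result 1] uses $\operatorname{poly}(1/\theta)$ queries. It lists all coefficients of magnitude at least $\theta$ and estimates every listed coefficient to within $\theta$, up to a common phase. Setting unlisted estimates to zero gives $\ell_\infty$ error at most $\theta$.

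We may assume $s\le4^n$. Let $S$ index the $s$ largest true coefficients and $S'$ the $s$ largest estimates, and keep the estimates on $S'$. The $\ell_2$ error is at most $\epsilon$ on $S'$ and at most $\epsilon$ outside $S\cup S'$. Pair each $u\in S\setminus S'$ with a distinct $v\in S'\setminus S$. Then $|\alpha_u|\le|\alpha_v|+2\theta$, so the error on $S\setminus S'$ is at most $3\epsilon$.

(b) Apply Theorem 2 with $\beta=1$. ∎

## 7 Conclusion and Future Work

At small constant error and with clean ancillas, rounding an $s$-sparse operator costs $2^{\tilde\Theta(s^{1/3})}$ Pauli terms in the worst case under an operator-norm promise, and $2^{\tilde\Theta(\sqrt s)}$ under a Pauli $\ell_2$ promise. The term count obtained from LCU can therefore be improved in the first case, though not to a polynomial. In the second case it is optimal up to logarithmic factors in the exponent.

The Pauli $\ell_1$ promise remains open. We have only the upper bound $2^{\tilde O(s^{1/6})}$, and polynomially many terms may suffice. Our lower-bound method cannot decide this, because it bounds the weight, and a nearly sparse unitary already has weight $O(s)$. We also do not know whether the upper bounds can be attained without ancillas.

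## References

[ABP19] S. Arunachalam, J. Briët, C. Palazuelos. Quantum query algorithms are completely bounded forms. *SIAM J. Comput.* 48, 2019.

[ABT19] A. Anshu, N. G. Boddu, D. Touchette. Quantum log-approximate-rank conjecture is also false. FOCS 2019. arXiv:1811.10525.

[Ach03] D. Achlioptas. Database-friendly random projections: Johnson–Lindenstrauss with binary coins. *J. Comput. Syst. Sci.* 66, 2003.

[Bar02] A. Barvinok. Estimating $L^\infty$ norms by $L^{2k}$ norms for functions on orbits. *Found. Comput. Math.* 2, 2002.

[BS92] J. Bruck, R. Smolensky. Polynomial threshold functions, $AC^0$ functions, and spectral norms. *SIAM J. Comput.* 21, 1992.

[CW12] A. M. Childs, N. Wiebe. Hamiltonian simulation using linear combinations of unitary operations. arXiv:1202.5822.

[DJJMP26] A. Dutt, D. Jacobs, J. Jeang, S. Mehraban, V. Podolskii. Learning Clifford-structured quantum unitaries and Hamiltonians. arXiv:2608.09912.

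[FH55] K. Fan, A. J. Hoffman. Some metric inequalities in the space of matrices. *Proc. Amer. Math. Soc.* 6, 1955.

[GL25] S. Grewal, D. Liang. Efficient learning of structured quantum circuits via Pauli dimensionality and sparsity. arXiv:2510.00168.

[Gri01] D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoret. Comput. Sci.* 259, 2001.

[GSLW19] A. Gilyén, Y. Su, G. H. Low, N. Wiebe. Quantum singular value transformation and beyond. STOC 2019. Full version arXiv:1806.01838.

[HH26] Z. Honjani, M. Heidari. Query learning nearly Pauli sparse unitaries in diamond distance. arXiv:2604.00203.

[Kot14] R. Kothari. *Efficient algorithms in quantum query complexity.* PhD thesis, University of Waterloo, 2014.

[KP97] M. Krause, P. Pudlák. On the computational power of depth-2 circuits with threshold and modulo gates. *Theoret. Comput. Sci.* 174, 1997.

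[Mél82] J.-F. Méla. Mesures $\varepsilon$-idempotentes de norme bornée. *Studia Math.* 72, 1982.

[QR22] Y. Quek, P. Rebentrost. Fast algorithm for quantum polar decomposition and applications. *Phys. Rev. Research* 4, 2022.

[Sch08] G. Schoenebeck. Linear level Lasserre lower bounds for certain $k$-CSPs. FOCS 2008.

[SdW19] M. Sinha, R. de Wolf. Exponential separation between quantum communication and logarithm of approximate rank. FOCS 2019. arXiv:1811.10090.

[Sen26] A. Sen. Learning sparse quantum states. arXiv:2609.12219.

[Sok20] D. Sokolov. (Semi)algebraic proofs over $\{\pm1\}$ variables. STOC 2020.

[Sze75] G. Szegő. *Orthogonal Polynomials*, 4th ed. American Mathematical Society, 1975.

[Tsi87] B. S. Tsirelson. Quantum analogues of the Bell inequalities. The case of two spatially separated domains. *J. Soviet Math.* 36, 1987.
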